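# The Limits of Universally Quantized Neural Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal quantization lets a neural codec use the same additive uniform noise in training and in deployment. We study what this channel costs when the encoder and decoder are completely arbitrary. For every source, we prove that the decoder can remove the noise from the coefficients up to an $\ell_1$ error of at most a universal constant times the codec's distance from the rate-distortion limit. In this sense every good codec quantizes. We then show that this keeps universal quantization away from the limit of generative compression, where the noise is needed. For Gaussian or bounded memoryless sources, every perfectly realistic codec with a Gaussian, logistic or Laplace entropy model loses a constant number of bits per sample. With unrestricted entropy models, coming within $\varepsilon$ of the limit takes $\exp(\Omega(1/\varepsilon))$ coefficients per sample. Finally, for Gaussian sources we match this bound up to logarithmic factors in the exponent.

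## 1 Introduction

Many learned codecs are trained by adding uniform noise to the output of an encoder [3]. Agustsson and Theis [1] observed that universal quantization [25, 26] transmits such noisy coefficients exactly, in linear time, and at a cost equal to the information they carry. The noise can therefore be kept at test time.

Their work leaves two questions open. The first is whether keeping the noise can be efficient. In their experiments it became competitive only once the coefficients were softly rounded, and they suggested that deep networks learn to imitate some of this rounding. Classical results on the cost of dither do not settle the matter because, as they point out, those results fix the encoder and decoder. A sufficiently powerful network might find a better use for the noise.

The second question concerns generative compression, where they expected larger benefits. When reconstructions must be distributed like the data, shared randomness is known to help [20, 23]. Universal quantization supplies a shared real number with every coefficient. Can a learned encoder turn this randomness into optimal performance?

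Here, we answer both questions without assumptions on the size or smoothness of the networks. In Section 3, we show that any noise which the decoder cannot remove is paid for in the loss. This holds for every source, so something with the effect of soft rounding is necessary. In Section 4.1, we show that the same is true under a realism constraint, although optimal performance then requires the noise to affect the reconstruction. The two demands conflict unless the number of coefficients is exponentially large in the inverse gap. In Section 4.2, we show that for Gaussian sources a single layer of about that width resolves the conflict.

## 2 Related work

Training with uniform noise [3] minimizes a loss of the form
$$L=\mathbb E[-\log p(Z)]+\lambda\,\mathbb E\|X-\hat X\|^2,\qquad Z=f(X)+U, \tag{1}$$
where $p$ is an entropy model and $U$ is uniform on $[-\frac12,\frac12)^D$. If $W$ is a uniform offset shared by both sides, then $\lfloor y-W\rceil+W$ is distributed like $y+U$. The integers involved have conditional entropy $h[Z]$ [25, 26]. Flamich and Gündüz [8] survey this and other ways of communicating samples.

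With a linear transform at high rates, scalar quantization loses $\frac12\log_2(\pi e/6)\approx0.254$ bits per coefficient [10, 24]. Lei et al. [12] observed that trained nonlinear transforms fail to recover this loss on memoryless sources. Ballé et al. [4] and Theis and Agustsson [20] showed by averaging that some deterministic codec is at least as good as a given dithered one. This gives no lower bound on the difference.

Gastpar et al. [9] characterized when a code is *exactly* optimal over a noisy channel. Kochman et al. [11] gave a quantitative converse for a binary source and channel. Our first theorem can be read as a stability result for such matching conditions, with a constant that depends on neither the source nor the dimension.

Blau and Michaeli [5] introduced the rate-distortion-perception function. It is achievable when the encoder may use shared randomness in any way it likes [21]. Scalar dither can give perfect realism [15] and can beat every deterministic codec [20]. Lei et al. [13] reached the Gaussian limit with dithered lattices of growing dimension, and recent work considers lattices with limited shared randomness [27]. Converses based on the amount of shared randomness [18, 23] say nothing about Equation 1, where this amount is infinite. Closest to our setting are Qu et al. [17], who used the noise of a physical channel for realism and gave achievable schemes.

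## 3 Compression with uniform noise

### 3.1 Codecs

Let $X\in\mathbb R^n$ have a finite second moment and fix $\lambda>0$. Logarithms are natural. A *codec* consists of an encoder which maps $X$ to coefficients $Y\in\mathbb R^D$, a density $p$ on $\mathbb R^D$, and a decoder which maps $Z=Y+U$ to $\hat X$. Both maps only need to be measurable and may use private randomness. The noise $U$ is independent of $(X,Y)$. We assume that the loss $L$ is finite and write
$$R=I[Y;Z]=h[Z]\le \mathbb E[-\log p(Z)].$$

This definition includes autoregressive and hyperprior models [16], with the hyper latents counted among the coefficients. It excludes encoders which compute some coefficients from the noisy values of others.

The best loss allowed by rate-distortion theory is
$$L^*=\inf_V\ I[X;V]+\lambda\operatorname{mmse}(X\mid V). \tag{2}$$
We measure the noise that survives decoding by
$$\rho=\min_r\ \mathbb E\|Y-r(Z)\|_1 .$$
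Rounded coefficients have $\rho=0$. So do coefficients taken from any other set of points which the decoder can tell apart. Coefficients with a nearly flat density have $\rho\approx D/4$.

### 3.2 Good codecs remove their noise

**Theorem 1.** *There is a universal constant $C$ such that for every source, every $\lambda$ and every codec,*
$$\rho\le C\,(L-L^*).$$

The proof is in Appendix B. It gives $C=10e^{13}$, so the content of the theorem is the order of the bound. Appendix C extends it to lattice dither and other blockwise schemes for communicating samples.

The idea is to let the decoder forge a second channel output. It draws coefficients $Y'$ from its posterior and retransmits a random fraction $\delta$ of them to itself, which turns $Z$ into $Z'$. About $\delta\rho$ of the new values are impossible for the true $Y$, but nothing in $Z'$ reveals which coordinates were selected. Each such value lowers the information about $Y$ by $\log(1/\delta)$.

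On the other hand, $Z$ and $Z'$ are both genuine channel outputs for $Y'$. If their reconstructions differed by much, combining them would beat Equation 2. For a near-optimal codec this limits the added distortion to $O(\delta\rho)$. For small $\delta$, the forgery thus saves more rate than it adds distortion.

### 3.3 Quantization and vanishing gradients

Let $L_Q$ be the best loss of a deterministic entropy-coded quantizer. Li and El Gamal [14] showed that any $V$ is a function of $X$ and an independent seed $S$ such that $H[V\mid S]\le I+\log(I+1)+4$, where $I=I[X;V]$. Fixing the seed gives $L_Q\le L^*+\log(L^*+1)+4$, and so
$$L\ \ge\ L_Q+\rho/C-\log(L^*+1)-4 .$$
Dither is therefore strictly worse than quantization once more than a logarithmic amount of noise survives, whatever the transforms. Integer coefficients reproduce any quantizer. Hence a codec within $t$ of the infimum of Equation 1 has $\rho=O(t+\log(L^*+2))$, however many coefficients it uses.

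Soft rounding has derivatives which are mostly close to zero [1]. This too is unavoidable. Suppose that $f$ is a diffeomorphism of $\mathbb R^n$ and that $h[X]$ and $h[Y]$ are finite. The Laplace distribution maximizes entropy for a given $\ell_1$ error, so $h[Y]-R=h[Y\mid Z]\le n\log(2e\rho/n)$. By Theorem 1,
$$\exp\Big(\tfrac1n\mathbb E\log|\det\nabla f(X)|\Big)\le 2eC\,e^{(R-h[X])/n}\cdot\frac{L-L^*}{n}.$$
That is, the geometric mean of the encoder's singular values vanishes at least as fast as the gap per sample.

### 3.4 The cost of hidden noise

When the decoder learns little about the noise, the sharp constant is available.

**Theorem 2.** *There is a universal function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, for which the following holds. If $h[X]$ is finite, $D\ge n$, $\mathbb E\|X-\hat X\|^2=n\sigma^2$ and $I[U;Z]=\eta D$, then*
$$R\ \ge\ h[X]-\frac n2\log(2\pi e\sigma^2)+\frac n2\log\frac{\pi e}{6}-D\,\omega(\eta).$$

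The proof is in Appendix D. The first two terms are the Shannon lower bound, which is tight for white Gaussian sources. If $Y\sim\mathcal N(0,s^2I)$, then $\eta\le1/(24s^2)$. So if $D=n$ and the coefficients follow a wide Gaussian, no nonlinear encoder or decoder recovers more than a vanishing part of the 0.254 bits.

## 4 Generative compression with uniform noise

A codec is *realistic* if $\hat X$ has the same distribution as $X$. The limit for such codecs is [5, 21]
$$L^*_{\rm real}=\inf_{\hat X\sim X}\ I[X;\hat X]+\lambda\,\mathbb E\|X-\hat X\|^2 .$$
For a white Gaussian source, a linear encoder followed by *Gaussian* noise attains it with $D=n$. One might hope that a flexible encoder could make uniform noise do the same.

### 4.1 A lower bound for all encoders and decoders

Write the entropy model as $p(z)=\prod_i p_i(z_i\mid z_{<i})$. We call coefficient $i$ *standard* if every $p_i(\cdot\mid z_{<i})$ is a log-concave density convolved with the uniform noise. This includes Gaussian, logistic and Laplace models whose means and scales are arbitrary functions of earlier coefficients. Let $D_0\le D$ be the number of coefficients which are not standard.

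**Theorem 3.** *Let $X$ have i.i.d. entries whose distribution $P$ is either standard Gaussian, or compactly supported and not a point mass. There is a constant $c=c(P,\lambda)>0$ such that for every $n$ and every realistic codec,*
$$L-L^*_{\rm real}\ \ge\ \frac{c\,n}{\log(2+D_0/n)} .$$

With a standard entropy model the gap is at least a constant per sample, regardless of width, depth and block length. With any entropy model, a gap of $\varepsilon n$ requires $D\ge(e^{c/\varepsilon}-2)\,n$.

The proof in Appendix E has three steps. The forgery preserves the distribution of $Z$, and hence realism, so that $\rho$ is again bounded by the gap. Next, in a near-optimal realistic codec a second transmission of $Y$ must reveal $\Omega(n)$ new nats. Finally, these two facts are compatible only if the information arrives through rare events. Rare events need many coefficients, and log-concave models cannot describe them efficiently.

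### 4.2 Reaching the limit with rare events

For Gaussian sources, this remaining possibility can be realized. We use the encoder
$$Y_j=\beta\cdot\mathbf 1\{\langle a_j,X\rangle\ge t\|X\|\},\qquad j=1,\dots,D, \tag{3}$$
with a high threshold $t$ and a tiny amplitude $\beta$. The noise hides almost every active feature. The few which get through are a random selection, and the sum of their weight vectors acts like $X$ plus Gaussian noise.

**Theorem 4.** *Let $X\sim\mathcal N(0,I_n)$. There is a constant $C_\lambda$ such that for every $\varepsilon\in(0,\frac14]$ and all sufficiently large $n$, some realistic codec with an encoder of the form (3) has*
$$L-L^*_{\rm real}\le C_\lambda\,\varepsilon n,\qquad D\le n\exp\!\big(C_\lambda\,\varepsilon^{-1}\log^2(1/\varepsilon)\big).$$

The proof is in Appendix F. By Theorems 3 and 4, the number of coefficients per sample needed to come within $\varepsilon$ of the Gaussian limit is $\exp(\varepsilon^{-1+o(1)})$. The decoder and entropy model of Theorem 4 are not claimed to be computationally efficient.

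## 5 Conclusion

Universal quantization spends no more bits than it transmits information. We showed that some of this information is nevertheless wasted, in proportion to the noise the decoder cannot remove, and that no learned transform avoids the waste. For squared error alone, the remedy is to quantize. In generative compression, quantizing gives up the benefit of shared randomness. Reaching the limit then requires exponential width, a different channel, or an encoder which sees the shared randomness.

Apart from Theorem 2, our constants are too weak to predict the performance of practical codecs. We also leave open whether any width suffices for bounded sources.

## Broader Impact

This work is theoretical. It may help to distinguish shortcomings of learned codecs which more computation can fix from those which it cannot.

## Appendix A: Notation

| Symbol | Description |
|---|---|
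| $n$, $D$ | Number of source samples, number of coefficients |
| $H$, $h$, $I$ | Entropy, differential entropy, mutual information |
| $D_{\rm KL}$ | Kullback-Leibler divergence |
| $\operatorname{mmse}(X\mid V)$ | Expected squared error of $\mathbb E[X\mid V]$ |
| $g(Z)$ | $\mathbb E[X\mid Z]$ |
| $z^{i\leftarrow v}$ | $z$ with entry $i$ replaced by $v$ |

We repeatedly use the Donsker–Varadhan inequality, $\mathbb E_q\psi\le D_{\rm KL}[q\,\|\,p]+\log\mathbb E_p e^{\psi}$.

## Appendix B: Forging a channel output

**Lemma 1.** *Let $R=I[Y;Z]$ be finite. There is a number $B\ge\rho/2$ such that for every $\delta\in(0,\frac1{20}]$ there are random vectors $Y'$ and $Z'$ with the following properties.*

1. *The pairs $(Y',Z)$ and $(Y',Z')$ are distributed like $(Y,Z)$, and $Y$ is independent of $(Y',Z')$ given $Z$.*
2. $I[Y';Z'\mid Z]\le3\delta B$.
3. $I[Y;Z']\le R-\delta B\log(1/\delta)$.

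*Proof.* Let $\mu$ be the law of $Y$ and let $\mathcal C(z)$ be the unit cube centered at $z$. The posterior of $Y$ given $Z=z$ is $\mu$ conditioned on $\mathcal C(z)$. Boundaries matter only with probability zero. Define
$$a(z,z')=\frac{\mu(\mathcal C(z)\cap\mathcal C(z'))}{\mu(\mathcal C(z))}.$$

Suppose coefficient $i$ is sent again with a fresh uniform offset $W_i$, giving $\lfloor Y_i-W_i\rceil+W_i$. Given $Z=z$ and $W_i$, one rounding threshold lies in the unit interval around $z_i$. The new output therefore has two possible values $v$, with probabilities $a(z,z^{i\leftarrow v})$. Let $\tau_i\le\frac12$ be the smaller of these probabilities.

The threshold is uniform on the interval. For any distribution function $F$, the integral $\int\min(F,1-F)$ is the mean absolute deviation from the median. Hence
$$\sum_i\mathbb E\tau_i=\rho. \tag{4}$$
Set $b(\tau)=\tau/2$ for $\tau<\frac14$ and $b(\tau)=\frac14$ otherwise. Then $B=\sum_i\mathbb E\,b(\tau_i)\ge\rho/2$.

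**Construction.** Draw $Y'$ from the posterior given $Z$, independently of $Y$. Draw independent offsets $W_i$ and independent bits $G_i\sim\text{Bernoulli}(\delta)$, and put $V_i=\lfloor Y'_i-W_i\rceil+W_i$. Starting from $Z^0=Z$, perform one sweep of Metropolis-type updates. For $i=1,\dots,D$, let $\tilde Z^i=(Z^{i-1})^{i\leftarrow V_i}$ and
$$A_i=\big\{a(Z^{i-1},\tilde Z^i)\ge\tfrac14\ \text{ and }\ a(\tilde Z^i,Z^{i-1})\ge\tfrac14\big\}.$$
Set $Z^i=\tilde Z^i$ if $G_i=1$ and $A_i$ occurs. Otherwise set $Z^i=Z^{i-1}$. Finally, let $Z'=Z^D$.

Condition on $(Y',G)$. If $Z^{i-1}$ is uniform on $\mathcal C(Y')$, then $(Z^{i-1},\tilde Z^i)$ is exchangeable. Since $A_i$ is symmetric in this pair, $Z^i$ is again uniform on $\mathcal C(Y')$. By induction, every $(Y',Z^i)$ is distributed like $(Y,Z)$ and is independent of $G$. This proves property 1.

**Property 2.** Step $i$ depends on the past only through $(Y',Z^{i-1})$. By the chain rule,
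$$I[Y';Z'\mid Z]\le\sum_i I[Y';Z^i\mid Z^{i-1}].$$
Condition on $Z^{i-1}=z$. Let $\alpha(y)=\Pr(A_i\mid Y'=y)$ and let $\bar\alpha$ be its mean. The likelihood ratio of a move to $\tilde Z^i$, with and without knowledge of $Y'$, is $1/a(z,\tilde Z^i)$. The information in the step is therefore
$$\delta\,\mathbb E\Big[\mathbf 1_{A_i}\log\frac1{a(z,\tilde Z^i)}\Big]+\mathbb E\Big[(1-\delta\alpha(Y'))\log\frac{1-\delta\alpha(Y')}{1-\delta\bar\alpha}\Big]. \tag{5}$$

Consider the first expectation given $W_i$. If $\tau_i<\frac14$, only the likelier value can be accepted, and the expectation is at most $-(1-\tau_i)\log(1-\tau_i)\le\tau_i$. Otherwise it is at most $\log2$. In both cases it is at most $4\log 2\cdot b(\tau_i)$.

By $\log x\le x-1$, the second term is at most $\delta^2\operatorname{Var}(\alpha(Y'))/(1-\delta)$. Let $\alpha_0$ be the probability over $W_i$ that the likelier value would satisfy the condition in $A_i$. Then $|\alpha(y)-\alpha_0|$ is at most the probability that $y$ produces the other value. Thus $\operatorname{Var}(\alpha(Y'))\le\mathbb E|\alpha(Y')-\alpha_0|\le\mathbb E\tau_i$.

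Averaging over $z$ and summing over $i$ gives $\delta B\,(4\log2+2\delta/(1-\delta))\le3\delta B$.

**Property 3.** Let $S=\{i:|Z'_i-Y_i|>\frac12\}$. Given all other variables, $Y$ follows its posterior given $Z$. Hence
$$\Pr(i\in S)=\delta\,\mathbb E[F_i\mathbf 1_{A_i}],\qquad F_i=1-a(Z,Z^{i\leftarrow V_i}).$$
We use $F_i\mathbf 1_{A_i}\ge\min(F_i,\frac14)-\frac14\mathbf 1_{A_i^c}$. By the definition of $\tau_i$,
$$\mathbb E\min(F_i,\tfrac14)=\mathbb E\big[(1-\tau_i)\min(\tau_i,\tfrac14)+\tfrac14\tau_i\big].$$
By exchangeability, and because $(Y',Z^{i-1})$ is distributed like $(Y,Z)$,
$$\Pr(A_i^c)\le2\Pr\big(a(Z^{i-1},\tilde Z^i)<\tfrac14\big)=2\,\mathbb E\big[\tau_i\mathbf 1\{\tau_i<\tfrac14\}\big].$$
The resulting integrand is $\tau_i(\frac34-\tau_i)\ge\tau_i/2$ for $\tau_i<\frac14$, and $\frac14$ otherwise. So $\mathbb E|S|\ge\delta B$.

The pair $(Y,Z')$ determines $S$ and certifies that $G_i=1$ for all $i\in S$. For a fixed set $S$, this event has prior probability $\delta^{|S|}$. It follows that $I[G;Y,Z']\ge\mathbb E|S|\log(1/\delta)$. Since $G$ is independent of $Z'$, and $Y$ is independent of $(Z',G)$ given $Z$,
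$$I[Y;Z']=I[Y;Z',G]-I[G;Y,Z']\le R-\delta B\log(1/\delta).\qquad\square$$

*Proof of Theorem 1.* Let $\Delta=L-L^*$ and $d=\operatorname{mmse}(X\mid Z)$, so that $R+\lambda d\le L^*+\Delta$. Take $Y',Z'$ from Lemma 1 and put $J=I[Y';Z'\mid Z]$. Attach $X$ to $Y$ and $X'$ to $Y'$ by independent draws from the law of $X$ given $Y$.

Let $\hat g=\mathbb E[X'\mid Z,Z']$. Equation 2, applied to $X'$ and $V=(Z,Z')$, gives
$$L^*\le R+J+\lambda d-\lambda\,\mathbb E\|\hat g-g(Z)\|^2 .$$
The same holds with $g(Z')$ in place of $g(Z)$. By the triangle inequality,
$$\lambda\,\mathbb E\|g(Z)-g(Z')\|^2\le4(J+\Delta).$$

Next, $X$ is independent of $Z'$ given $Z$, so $\mathbb E\|X-g(Z')\|^2=d+\mathbb E\|g(Z)-g(Z')\|^2$. Equation 2, applied to $X$ and $V=Z'$, gives
$$L^*\le R-\delta B\log(1/\delta)+\lambda d+4(J+\Delta).$$
Therefore
$$\delta B\log(1/\delta)\le4J+5\Delta. \tag{6}$$
With $J\le3\delta B$ and $\delta=e^{-13}$, we obtain $\rho\le2B\le10e^{13}\Delta$. $\square$

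## Appendix C: Other randomized quantizers

Let $K_i=Q_i(Y,W_i)$ be discrete messages computed from independent shared seeds $W_i$. Let $Z=(W,K)$, and let the rate be $H[K\mid W]$. Suppose that each cell of $Q_i(\cdot,w)$ meets at most $q\ge2$ cells of $Q_i(\cdot,w')$. This holds for schemes which choose among $q$ shared candidates per block. By a volume argument, it also holds for dithered lattices of dimension $k$ with $q=3^k$.

Let $\tau_i$ be the error probability of the best guess of $Q_i(Y,W_i')$, given $Z$ and a fresh seed $W_i'$. Define $\rho$ by Equation 4. We claim that
$$\rho\le110\,q^{44}(L-L^*).$$

To see this, follow Appendix B with $\mathcal C(z)$ the set of coefficients consistent with $z$. A proposal is now a fresh seed together with its message. Replace the threshold in $A_i$ by $1/(4q)$ and set $b(\tau)=\frac12\min(\tau,\frac14)$, so that $\rho\le8B$. Only the following estimates change.

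Messages of probability below $1/(4q)$ have total mass at most $\min(\tau_i,\frac14)$, so $\Pr(A_i^c)\le2\,\mathbb E\min(\tau_i,\frac14)$. The expression for $\mathbb E\min(F_i,\frac14)$ is the same as before. Hence $\mathbb E|S|\ge\delta B$ still holds.

Given the seed, the first expectation in Equation 5 is at most $\tau_i\log(4eq)$ if $\tau_i<\frac14$, and at most $\log q$ otherwise. Both are at most $10\,b(\tau_i)\log q$. Including the second term gives $J\le11\,\delta B\log q$. The claim follows from Equation 6 with $\delta=q^{-44}/e$.

## Appendix D: The space-filling loss

*Proof of Theorem 2.* We may assume that $\eta$ is finite, so that $h[Y]=R-\eta D$. Form the stationary chain
$$Y=Y_0\to Z_0\to Y_1\to Z_1\to\dots\to Y_t$$
by alternately applying the channel and sampling from the posterior.

**Distortion.** We use the spectral argument behind Markov type [2]. The transition operator from $Y_0$ to $Y_1$ is $\Pi=T^*T$, where $T$ is conditional expectation given $Z$. Hence $0\le\Pi\le1$ and $1-\Pi^{2t}\le2t(1-\Pi)$. With $\bar x=\mathbb E[X\mid Y]$,
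$$\begin{aligned}\operatorname{mmse}(X\mid Y_t)&=\operatorname{mmse}(X\mid Y)+\langle\bar x,(1-\Pi^{2t})\bar x\rangle\\&\le2t\big(\operatorname{mmse}(X\mid Y)+\langle\bar x,(1-\Pi)\bar x\rangle\big)=2t\operatorname{mmse}(X\mid Z).\end{aligned}$$
The Shannon lower bound and data processing now give
$$h[X]-\tfrac n2\log(4\pi e\,t\sigma^2)\le I[Y_0;Y_t]\le R-h[Y_t-Y_0\mid Y_0]. \tag{7}$$

**Entropy.** Given the past, each forward increment $Z_j-Y_j$ is uniform on the unit cube. Each backward increment $Y_{j+1}-Z_j$ has average divergence $I[U;Z]=\eta D$ from that distribution. Let $s_t$ be the density of a sum of $2t$ independent uniform variables. By the chain rule and data processing, the law of $Y_t-Y_0$ given $Y_0$ has average divergence at most $t\eta D$ from $s_t^{\otimes D}$.

For $a>0$, the Donsker–Varadhan inequality with $\psi=a\log s_t^{\otimes D}$ yields
$$h[Y_t-Y_0\mid Y_0]\ge D\,h_{1+a}(s_t)-(1+1/a)\,t\eta D,\qquad h_{1+a}(s)=-\tfrac1a\log\textstyle\int s^{1+a}.$$
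Insert this into Equation 7 and use $D\ge n$ and $\log(\pi et/3)>0$. This proves the inequality of the theorem with
$$\omega(\eta)=\inf_{t\ge1,\,a>0}\Big\{\tfrac12\log(\pi et/3)-h_{1+a}(s_t)+(1+1/a)\,t\eta\Big\}.$$

The density $s_t$ has variance $t/6$, so $\omega\ge0$. After standardization it converges to the Gaussian density uniformly and in $L^1$, by the local central limit theorem. The first two terms therefore tend to $\frac12(1-\log(1+a)/a)$ as $t\to\infty$. Taking $a$ small, then $t$ large, and then $\eta$ small shows that $\omega(\eta)\to0$. $\square$

## Appendix E: The cost of realism

We start from the optimal coupling. For compactly supported $P$, there is a continuous function $\phi$ such that
$$\pi(dx,d\hat x)=e^{2\lambda x\hat x-\phi(x)-\phi(\hat x)}\,P(dx)P(d\hat x)$$
has both marginals equal to $P$. This is the symmetric solution of the entropic transport problem [7]. For Gaussian $P$ the same holds with
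$$\phi(x)=\tfrac\gamma2x^2-\tfrac14\log(1+\gamma),\qquad \gamma=\frac{\kappa^2}{1-\kappa^2},\qquad 2\lambda=\frac{\kappa}{1-\kappa^2}, \tag{8}$$
where the last equation defines $\kappa\in(0,1)$.

Extend $\phi$ to $\mathbb R$ by $\phi(\hat x)=\log\int e^{2\lambda x\hat x-\phi(x)}P(dx)$. Then $\phi'(\hat x)/(2\lambda)$ and $\phi''(\hat x)/(4\lambda^2)$ are the mean and variance of $\pi(\cdot\mid\hat x)$. In both cases there are constants $0<m\le M$ with $\phi''\le M$ on $\mathbb R$ and $\phi''\ge m$ on the convex hull of the support of $P$. Write $\Phi(x)=\sum_j\phi(x_j)$.

**Lemma 2.** *We have $L^*_{\rm real}=n\ell$ with $\ell=2\lambda\mathbb EX_1^2-2\mathbb E\phi(X_1)$. If $X$ and $\hat X$ both have law $P^{\otimes n}$ and are independent given $V$, then*
$$\mathbb E\big\|2\lambda\,\mathbb E[X\mid V]-\nabla\Phi(\hat X)\big\|^2\le2M\Big(I[X;V]+\lambda\,\mathbb E\|X-\hat X\|^2-L^*_{\rm real}\Big).$$

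*Proof.* Expanding the density of $\pi$ gives
$$\mathbb E\,D_{\rm KL}\big[P_{X\mid V}\,\big\|\,\pi^{\otimes n}(\cdot\mid\hat X)\big]=I[X;V]+\lambda\,\mathbb E\|X-\hat X\|^2-n\ell .$$
For $V=\hat X$, the left side is nonnegative and vanishes under $\pi^{\otimes n}$. This proves the first claim.

By Donsker–Varadhan, for every $u\in\mathbb R^n$ the divergence is at least
$$2\lambda\langle u,\mathbb E[X\mid V]\rangle-\Phi(\hat X+u)+\Phi(\hat X)\ \ge\ \big\langle u,\,2\lambda\mathbb E[X\mid V]-\nabla\Phi(\hat X)\big\rangle-\tfrac M2\|u\|^2 .$$
Optimizing over $u$ proves the second claim. $\square$

*Proof of Theorem 3.* Let $\Delta=L-L^*_{\rm real}$. Since $R+\lambda\mathbb E\|X-\hat X\|^2\ge L^*_{\rm real}$, we have $D_{\rm KL}[P_Z\,\|\,p]\le\Delta$. Constants below depend only on $P$ and $\lambda$. We may assume $\Delta\le c_0n$ for a small constant $c_0$.

Suppose that $Z$ and $Z'$ are both channel outputs for the same coefficients, and that together they carry $R+J$ nats about them. Decode them with independent randomness to get $\hat X$ and $\hat X'$. Apply Lemma 2 to each reconstruction with $V=(Z,Z')$. The triangle inequality and $\phi''\ge m$ give
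$$\mathbb E\|\hat X-\hat X'\|^2\le8M(\Delta+J)/m^2 . \tag{9}$$

**Step 1: little noise survives.** Take $Z'$ from Lemma 1, so that Equation 9 holds with $J\le3\delta B$. The output $\hat X'$ has law $P^{\otimes n}$, and $X$ is independent of $(\hat X,\hat X')$ given $Z$. The definition of $L^*_{\rm real}$ and property 3 therefore imply
$$\delta B\log(1/\delta)\le\Delta+\mathbb E\big\langle2\lambda g(Z),\hat X-\hat X'\big\rangle .$$
We split the inner product in two. By Young's inequality and Lemma 2 with $V=Z$,
$$\mathbb E\big\langle2\lambda g(Z)-\nabla\Phi(\hat X),\hat X-\hat X'\big\rangle\le\Delta+\tfrac M2\mathbb E\|\hat X-\hat X'\|^2 .$$
By Taylor's theorem and $\mathbb E\Phi(\hat X)=\mathbb E\Phi(\hat X')$,
$$\mathbb E\big\langle\nabla\Phi(\hat X),\hat X-\hat X'\big\rangle\le\tfrac M2\mathbb E\|\hat X-\hat X'\|^2 .$$
Together, $\delta B\log(1/\delta)\le2\Delta+8(M/m)^2(\Delta+3\delta B)$. Choosing $\log(1/\delta)=1+24(M/m)^2$ gives
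$$\rho\le C_1\Delta . \tag{10}$$

**Step 2: a second transmission is informative.** Let $Z''$ be an independent second transmission of $Y$, with reconstruction $\hat X''$. Put $J''=I[Y;Z''\mid Z]$. Then $\mathbb E\|\hat X-\hat X''\|^2=2\operatorname{mmse}(\hat X\mid Y)$.

Apply Lemma 2 with the roles of $X$ and $\hat X$ exchanged and with $V=Y$. Since $I[\hat X;Y]\le R$,
$$\mathbb E\big\|\mathbb E[\hat X\mid Y]-\nabla\Phi(X)/(2\lambda)\big\|^2\le M\Delta/(2\lambda^2).$$
We also have $\mathbb E\|\nabla\Phi(X)/(2\lambda)\|^2=n(\mathbb EX_1^2-v_0)$, where $v_0>0$ is the average conditional variance under $\pi$. For small enough $c_0$, it follows that
$$\operatorname{mmse}(\hat X\mid Y)=n\,\mathbb EX_1^2-\mathbb E\big\|\mathbb E[\hat X\mid Y]\big\|^2\ge nv_0/2 .$$
Equation 9 now gives
$$\Delta+J''\ge c_1n . \tag{11}$$

**Step 3: bounding the information.** Generate $Z''_i=\lfloor Y_i-W_i\rceil+W_i$ with fresh offsets. These entries are independent given $Y$. Given $(Z,W_i)$, each takes two values with probabilities $\tau_i$ and $1-\tau_i$. Hence $J''\le\sum_i\mathbb E[\tau_i\log(e/\tau_i)]$. For every $\nu>0$,
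$$\tau\log(e/\tau)\le\tau\log(1/\nu)+\nu . \tag{12}$$
Fix $s\in(0,1)$. For coefficients which are not standard we take $\nu=s$.

For a standard coefficient, condition on $Z_{<i}$ and write $p_i$ for the conditional model. It is continuous and log-concave, and $\sum_{k\in\mathbb Z}p_i(w+k)=1$ for every $w$. By the intermediate value theorem there is an interval $\mathcal I=[\zeta-1,\zeta)$, with a mode in its closure, such that $p_i(\zeta-1)=p_i(\zeta)$. No unit interval has more mass. Let $\theta_i$ be the mass outside $\mathcal I$. Since $-\log x\ge1-x$,
$$\theta_i\le\mathbb E[-\log p_i(Y_i+U_i)\mid Z_{<i}]. \tag{13}$$
If $\theta_i>\frac12$, we again take $\nu=s$, which is at most $2s\theta_i$.

Now suppose $\theta_i\le\frac12$. The tails of $p_i$ are monotone, so $1=\sum_kp_i(\zeta+k)\le2p_i(\zeta)+\theta_i$. Thus $p_i(\zeta)\ge\frac14$. Log-concavity gives $\sqrt{p_i(\zeta)p_i(\zeta+u)}\le p_i(\zeta+u/2)$, and likewise on the left. Therefore
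$$\int_{\mathcal I^c}\sqrt{p_i}\le4\theta_i .$$

At least one of the two possible values of $Z''_i$ lies outside $\mathcal I$. Call it $v$. Its conditional probability is at least $\tau_i$. As the loss is finite, $p_i(v)>0$ almost surely whenever $\tau_i>0$. Define
$$\psi(z)=\mathbf 1\{z\notin\mathcal I\}\max\big(0,\log(s/\sqrt{p_i(z)})\big).$$
Equation 12 with $\nu=s\sqrt{p_i(v)}$ gives
$$\tau_i\log(e/\tau_i)\le2\tau_i\log(1/s)+\tau_i\psi(v)+s\sqrt{p_i(v)} .$$
Since $v\in W_i+\mathbb Z$, the last term has mean at most $s\int_{\mathcal I^c}\sqrt{p_i}\le4s\theta_i$. The middle term has mean at most $\mathbb E\psi(Z''_i)=\mathbb E\psi(Z_i)$. By Donsker–Varadhan, this is at most
$$D_{\rm KL}[P_{Z_i\mid Z_{<i}}\,\|\,p_i]+\log(1+4s\theta_i).$$

We now sum over $i$. Each coefficient contributes a nonnegative amount to $L$, so Equation 13 gives $\sum_i\mathbb E\theta_i\le L$. With Equation 4,
$$J''\le2\rho\log(1/s)+\Delta+s(D_0+8L).$$
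Finally, $L\le(\ell+c_0)n$. Choose
$$s=\min\Big\{\frac12,\ \frac{c_1n}{2(D_0+8(\ell+c_0)n)}\Big\}.$$
Equations 10 and 11 give $c_1n/2\le2\Delta+2C_1\Delta\log(1/s)$. Since $\log(1/s)=O(\log(2+D_0/n))$, the theorem follows. $\square$

## Appendix F: A wide codec for Gaussian sources

The construction borrows from sparse regression codes [22] and soft covering [6].

*Proof of Theorem 4.* Take $\kappa$ and $\gamma$ from Equation 8. By Lemma 2,
$$L^*_{\rm real}=\tfrac n2\log(1+\gamma)+2\lambda n(1-\kappa).$$
Constants in $O(\cdot)$ depend only on $\lambda$, and $o(n)$ refers to $n\to\infty$ at fixed $\varepsilon$.

Let $t^2=\varepsilon^{-1}\log(1/\varepsilon)$. For a standard Gaussian $\xi$, let $\alpha=\Pr(\xi\ge t)$ and $\bar t=\mathbb E[\xi\mid\xi\ge t]$. Standard tail estimates give
$$t\le\bar t\le t+1,\qquad \operatorname{Var}(\xi\mid\xi\ge t)\le1,\qquad \log(1/\alpha)\le t^2/2+\log t+2 .$$
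Set
$$T=\frac{\gamma n}{\bar t^2},\qquad D=\Big\lceil\frac{T}{\alpha\,\varepsilon^{2n/T}}\Big\rceil,\qquad \beta=\frac{T}{\alpha D}\le\varepsilon^{2n/T}.$$
Then $D$ satisfies the stated bound, and $T(1+\log t)=O(\varepsilon n)$.

Draw the weights $A=(a_1,\dots,a_D)$ independently from $\mathcal N(0,I_n)$. Use Equation 3 as the encoder and the true density of $Z$ given $A$ as the entropy model. We will bound the loss averaged over $A$.

**Rate.** Whatever the value of $Y_j$, the output $Z_j$ reveals it with probability $\beta$ and is uninformative otherwise. Let $E_j$ indicate a reveal. Let $\mathcal H=\{j:E_j=1,\ Y_j=\beta\}$ and $N=|\mathcal H|$. The set $\mathcal H$ is independent of $X$, and $N$ is binomial with mean $T$. The average rate is $\bar R=I[X;A,Z]=I[X;A,E\mid\mathcal H]$.

Given $X$ and $\mathcal H$, the pairs $(a_j,E_j)$ are independent. For $j\notin\mathcal H$, the pair follows its prior conditioned on an event of probability $1-\alpha\beta$. These pairs therefore add at most $-D(1-\alpha\beta)\log(1-\alpha\beta)\le T$ to the information in $a_{\mathcal H}$.

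For $j\in\mathcal H$, the vector $a_j$ is a Gaussian conditioned on an event of probability $\alpha$. So for fixed $\mathcal H$,
$$\begin{aligned}I[X;a_{\mathcal H}]&=N\log\tfrac1\alpha-D_{\rm KL}\big[P_{a_{\mathcal H}}\,\big\|\,\mathcal N(0,I_n)^{\otimes N}\big]\\&\le N\log\tfrac1\alpha-\tfrac{\kappa^2}2(n-1+N\bar t^2)+\tfrac n2\log(1+\gamma).\end{aligned}$$
Here we used Donsker–Varadhan with $\psi=\frac{\kappa^2}{2N}\|\sum_{\mathcal H}a_j\|^2$. For $N=0$ the bound holds because $\log(1+\gamma)\ge\kappa^2$. Averaging, and using $\gamma n=T\bar t^2\ge Tt^2$,
$$\bar R\le\tfrac n2\log(1+\gamma)+T(\log t+3)+\tfrac12=\tfrac n2\log(1+\gamma)+O(\varepsilon n). \tag{14}$$

**A linear estimate.** Let $S=T^{-1/2}\sum_{\mathcal H}a_j$ and $V=S/\sqrt{1+\gamma}$. Write $a_j=\xi_jX/\|X\|+b_j$ with $b_j\perp X$, and split $S=S_\parallel+S_\perp$ in the same way.

The length of $S_\parallel$ has mean $\sqrt{\gamma n}$ and variance at most $1+\bar t^2$. Hence $\mathbb E\|S_\parallel-\sqrt\gamma X\|^2=o(n)$. Also $\mathbb E\|S_\perp\|^2=n-1$. It follows that
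$$\mathbb E\|X-\kappa V\|^2=\frac n{1+\gamma}+o(n). \tag{15}$$

**The noise is nearly Gaussian given the weights.** Condition on $X$, all $\xi_j$, and $N$. The $b_j$ are then independent standard Gaussians on $X^\perp$. Independently of them, $\mathcal H$ is a uniform $N$-subset of $\mathcal A=\{j:\xi_j\ge t\}$. With probability tending to one,
$$T/2\le N\le2T\qquad\text{and}\qquad|\mathcal A|\ge T/(2\beta).$$

On this event, let $b_0$ be a further standard Gaussian on $X^\perp$ and put
$$Q=\sqrt{(1-\varepsilon)/N}\,\sum_{j\in\mathcal H}b_j+\sqrt\varepsilon\,b_0 .$$
Let $q_A$ be the density of $Q$ given the weights, and let $\varphi$ be the standard Gaussian density on $X^\perp$. Expand $q_A^2$ using an independent copy $\mathcal H'$ of $\mathcal H$. The two sums share a component of variance $r=(1-\varepsilon)|\mathcal H\cap\mathcal H'|/N$, and the Gaussian integral equals $(1-r)^{-1}$ in each dimension. Thus
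$$\mathbb E\int\frac{q_A^2}{\varphi}=\mathbb E(1-r)^{-(n-1)}\le\mathbb E\,\beta^{-|\mathcal H\cap\mathcal H'|}\le\Big(1+\frac{N}{\beta|\mathcal A|}\Big)^N\le5^{2T}.$$
The first inequality uses $1-(1-\varepsilon)u\ge\varepsilon^u$ for $u\in[0,1]$. The second expands over subsets of $\mathcal H$: a given subset of size $k$ lies in $\mathcal H'$ with probability at most $(N/|\mathcal A|)^k$.

By Jensen's inequality, $\mathbb E D_{\rm KL}[q_A\,\|\,\varphi]\le2T\log5$. Talagrand's inequality [19] states that $W_2^2(q,\varphi)\le2D_{\rm KL}[q\,\|\,\varphi]$, where $W_2$ is the Wasserstein distance. So, given the weights, we can couple $Q$ to a standard Gaussian on $X^\perp$ at mean squared distance $O(T)$. Outside the event above, we draw this Gaussian independently.

Adding an independent standard Gaussian component along $X$ gives a vector $\Gamma\sim\mathcal N(0,I_n)$ which is independent of $(X,A)$. On the event, $S_\perp$ and $Q$ are at mean squared distance $O(\varepsilon n)+o(n)$, and its complement contributes $o(n)$. Hence $\mathbb E\|S_\perp-\Gamma\|^2=O(\varepsilon n)$ for large $n$.

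**Decoder.** The vector $X^*=(\sqrt\gamma X+\Gamma)/\sqrt{1+\gamma}$ is standard Gaussian given $A$, and $\mathbb E\|X^*-V\|^2=O(\varepsilon n)$. The decoder draws $\hat X$ from the law of $X^*$ given $(A,Z)$. For almost every $A$, the codec is then exactly realistic.

Let $g=\mathbb E[X\mid A,Z]$. The Gaussian rate-distortion bound and Equation 14 give
$$\mathbb E\|X-g\|^2\ge ne^{-2\bar R/n}\ge\frac n{1+\gamma}-O(\varepsilon n).$$
The vector $V$ is a function of $(A,Z)$. Equation 15 and orthogonality therefore imply $\mathbb E\|g-\kappa V\|^2=O(\varepsilon n)$ and $\mathbb E\|g\|^2\ge\kappa^2n-o(n)$. Consequently,
$$\mathbb E\langle X,\hat X\rangle=\mathbb E\langle g,X^*\rangle=\frac{\mathbb E\|g\|^2+\kappa^2n-\mathbb E\|g-\kappa X^*\|^2}{2\kappa}\ge\kappa n-O(\varepsilon n).$$
Together with Equation 14, this shows that the average loss is at most $L^*_{\rm real}+O(\varepsilon n)$. Some fixed choice of weights does at least as well. $\square$
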